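# A Study on the Separability of Sigmoid Kernels and the Role of Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sigmoid kernel matrix is conditionally positive definite (CPD) once its parameter $r$ is negative enough, and this is the usual explanation of why it works in support vector machines. However, the dual problem needs positivity only on a cone determined by the labels. In this paper, we ask how negative $r$ must be for the labels at hand. We show that $r$ acts like a polynomial degree $-2r/\ln 2$. For $l$ random examples in $R^n$, the CPD property is lost at $-r\sim\frac{\ln2}{2}(n!\,l)^{1/n}$. The hard-margin dual becomes unbounded between $\mathcal E^{1/n}$ and $2\mathcal E^{1/n}$ times this value, where $\mathcal E$ is the Bayes error. Thus CPD predicts the right order if and only if the labels are noisy. We find the exact constant for random labels, and the exact threshold $\ln2\cdot\ln l/\ln\ln l$ for classes which meet along a hyperplane.

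## 1 Introduction

Consider distinct vectors $x_1,\dots,x_l\in R^n$ with labels $y_i\in\{1,-1\}$, where both labels occur. A support vector machine (SVM) is trained through the dual problem

$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0, \tag{1.1}$$

with $Q_{ij}=y_iy_jK_{ij}$ and $e=(1,\dots,1)^T$. We study the sigmoid kernel $K_{ij}=\tanh(ax_i^Tx_j+r)$ with $a>0$. After rescaling $a$, we assume throughout that $\|x_i\|\le1$.

As a function, this kernel is not positive semidefinite for any $r$ (Smola, Óvári, and Williamson 2001). To explain why it can still be used, Lin and Lin (2003) drop the bound $C$:

$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad \alpha_i\ge0,\quad y^T\alpha=0. \tag{1.2}$$

A solution of (1.2) separates the training data. They prove that a solution exists if $K$ is CPD, that is, $v^TKv>0$ for all $v\ne0$ with $e^Tv=0$. They also prove that every sigmoid matrix becomes CPD as $r\to-\infty$. This explanation makes no use of the labels. They observe that CPD is not necessary for general matrices, and suggest studying the effect of the inequality constraints.

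Our question is therefore: *how does the range of $r$ in which (1.2) has a solution depend on the labels?* The following table gives the answer for independent examples with a bounded density, as $l\to\infty$ with $n$ and $a$ fixed. Here

$$T_l=\tfrac{\ln 2}{2}\,(n!\,l)^{1/n}.$$

| property | labels | critical value of $-r$ |
|---|---|---|
| $K$ is CPD | not used | $T_l$ |
| (1.2) has a solution | fair coin tosses | $2^{-1/n}T_l$ |
| (1.2) has a solution | Bayes error $\mathcal E>0$ | between $\mathcal E^{1/n}T_l$ and $2\mathcal E^{1/n}T_l$ |
| (1.2) has a solution | Bayes error $0$ | $o(T_l)$ |
| (1.2) has a solution | classes meet along a hyperplane, $n\ge2$ | $\ln2\cdot\ln l/\ln\ln l$ |
| (1.2) has a solution | classes at positive distance | bounded above |

Earlier work treats neighboring questions. Haasdonk (2005) interprets SVM with indefinite kernels as the separation of convex hulls in a pseudo-Euclidean space. The functions which preserve positivity entrywise on *all* matrices of a given size are studied in (Horn 1969; Belton, Guillot, Khare, and Putinar 2016; Khare and Tao 2021), and are characterized for positive entries in (Bouthat and Guillot 2026). Those results concern the worst matrix and involve no labels. We borrow from them the idea of dominating high Taylor terms by low ones. To our knowledge, thresholds which depend on the labels, or on the dimension of a random sample, have not been obtained before.

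In Section 2, we relate (1.2) to separation by polynomials when $a$ is small. Section 3 gives estimates for fixed $a$. Section 4 treats random training sets. Its main step is a version of the theorem of Cover (1965) which controls the margin. In Section 5, we show how much the constraints $\alpha_i\ge0$ gain when there is no noise. Section 6 contains discussions.

## 2 The Separability and the Degree of Polynomials

Define

$$V=\{v\in R^l\mid y_iv_i\ge0\ \text{for all } i,\ e^Tv=0,\ \|v\|_1=1\},\qquad \omega=\min_{v\in V}v^TKv .$$

The following elementary fact is a form of the convex hull interpretation.

**Lemma 1** *If $\omega\le0$, the optimal value of (1.2) is $-\infty$. If $\omega>0$, then (1.2) has a solution, and for $C>1/\omega$ every Karush-Kuhn-Tucker (KKT) point of (1.1) has zero training error.*

**Proof.** The feasible points of (1.2) are $\alpha_i=t|v_i|$ with $t\ge0$ and $v\in V$. The objective value is $\frac12t^2v^TKv-t$, which gives both claims on (1.2). A KKT point of (1.1) satisfies $\alpha^TQ\alpha\le e^T\alpha$, so $t\le1/\omega<C$. No upper bound is active, and the KKT condition gives $Q\alpha+by\ge e$ for some $b$. □

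Let $r^-$ be the infimum of the $r$ at which (1.2) has no solution, and $r^+$ the supremum of those at which it has one. Then $r^-\le r^+$. A solution exists for every $r<r^-$, and the value is $-\infty$ for every $r>r^+$. Adding examples can only decrease these two numbers.

Let $P_d$ be the space of polynomials on $R^n$ of degree at most $d$. Its dimension is $N_d=\binom{n+d}{n}\sim d^n/n!$. We write $\|p\|$ for the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative, and $|p(x_i)|\le\|p\|$. For $\|v\|_1=1$, put

$$v(p)=\sum_iv_ip(x_i),\qquad \nu_D(v)=\max\{|v(p)|\mid p\in P_D,\ \|p\|\le1\},$$

$$\mu_k(v)=\sum_{i,j}v_iv_j(x_i^Tx_j)^k=\Big\|\sum_iv_ix_i^{\otimes k}\Big\|_2^2\in[0,1].$$

The entries of the last tensor are the values of $v$ on the monomials of degree $k$. Hence

$$\nu_D(v)^2\le\max_{k\le D}\mu_k(v). \tag{2.1}$$

We say that $p$ *separates* the data if $y_ip(x_i)>0$ for all $i$. By Gordan's theorem of the alternative, either some $p\in P_d$ separates the data or some $v\in V$ vanishes on $P_d$.

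The derivative $\tanh^{(k)}$ is a polynomial of degree $k+1$ in $\tanh$ with roots at $\pm1$. By Rolle's theorem and induction, it has exactly $k-1$ real zeros. They are simple and strictly interlace those of $\tanh^{(k-1)}$. Let $r_k$ be the smallest one, with $r_1=\infty$. Then $\tanh^{(k)}$ is positive to the left of $r_k$ and negative on $(r_k,r_{k-1}]$. The first values are $r_2=0$, $r_3\approx-0.658$, $r_4\approx-1.146$, and $r_5\approx-1.572$.

Polynomials are known to govern kernel matrices as $a\to0$ (see Barthelmé and Usevich 2021). For (1.2), this takes the following form.

**Theorem 1** *Let $d$ be the least degree of a separating polynomial. If $r<r_d$, then (1.2) has a solution for all small $a>0$. If $r>r_d$, its value is $-\infty$ for all small $a>0$.*

**Proof.** For $v\in V$ and small $a$,

$$v^TKv=\sum_{k\ge1}\tanh^{(k)}(r)\,a^k\mu_k(v)/k!. \tag{2.2}$$

If $p$ separates the data, then $v(p)\ge\min_iy_ip(x_i)$. By (2.1), $\max_{1\le k\le d}\mu_k$ is bounded away from zero on $V$. For $r<r_d$, the first $d$ coefficients in (2.2) are positive. Thus $\omega\ge ca^d-O(a^{d+1})$ for some $c>0$.

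If $r>r_d$, then $\tanh^{(k)}(r)<0$ for some $2\le k\le d$. Take $v\in V$ which vanishes on $P_{d-1}$. It is nonzero on some monomial of degree $d$. Let $x^{(t)}$ be a variable occurring in that monomial. Replacing $v_i$ by $v_i(2+x_i^{(t)})$ and normalizing keeps all signs, and lowers by one the first degree on which $v$ is nonzero. By repeating this, we obtain $v\in V$ with $\mu_1=\dots=\mu_{k-1}=0<\mu_k$. Then (2.2) is negative for small $a$. □

## 3 Relation with the Exponential Kernel

From now on, $a$ is fixed. Lin and Lin (2003) show that, as $r\to-\infty$, the rescaled sigmoid kernel tends to $e^{2ax^Tx'}$. The quadratic form of this kernel is

$$W(v)=\sum_{i,j}v_iv_je^{2ax_i^Tx_j}=\sum_{k\ge0}w_k,\qquad w_k=\frac{(2a)^k\mu_k(v)}{k!}.$$

By (2.1),

$$W(v)\ge\nu_D(v)^2\min_{k\le D}\frac{(2a)^k}{k!}=\nu_D(v)^2\,D^{-D+o(D)}. \tag{3.1}$$

We measure $r$ by the real number

$$m=-2r/\ln2 .$$

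The next lemma shows that $m$ plays the role of a degree.

**Lemma 2** *Let $0<\epsilon\le0.1$. There is $d_0$, depending only on $a$ and $\epsilon$, such that the following hold for all real $d\ge d_0$ and all $v$ with $e^Tv=0$ and $\|v\|_1=1$.*

1. *If $W(v)\ge d^{-d}$, then $v^TKv\ge2^{-m-1}W(v)$ for all $m\ge(1+\epsilon)d$.*
2. *If $W(v)\ge d^{-(1+\epsilon)d}$ and $\mu_k(v)\le d^{-(1+2\epsilon)d}$ for all $k<d$, then $v^TKv<0$ for $0.9d\le m\le d-2$.*

**Proof.** We may assume $m\ge\max(9,8a)$. Let $\sigma(s)=1/(1+e^{-s})$, so that $K_{ij}+1=2\sigma(2r+2ax_i^Tx_j)$. The geometric series gives

$$\sigma(2r+z)=2^{-m}\sum_{k\ge0}b_k\frac{z^k}{k!},\qquad b_k=\sum_{j\ge1}(-1)^{j-1}j^k2^{-(j-1)m}.$$

Therefore $v^TKv=2^{1-m}\sum_kb_kw_k$.

Let $k\le3m/2$. From $j=2$ on, the absolute ratio of consecutive terms of $b_k$ is at most $(3/2)^{3m/2}2^{-m}\le1/2$. Hence

$$1-2^{k-m}\le b_k\le1-2^{k-m-1}\qquad(k\le3m/2). \tag{3.2}$$

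On the disc $|z|\le m/2$, we have $|e^{2r+z}|\le1/2$, so $|\sigma(2r+z)|\le1$. Also $|e^z|\le2^m$ there. By Cauchy's estimate, both $|b_k|/k!$ and $1/k!$ are at most $2^m(2/m)^k$. Thus, for $t\ge0$,

$$\sum_{k>t}(1+|b_k|)w_k\le2^{m+2}(4a/m)^t. \tag{3.3}$$

For the first result, (3.2) gives $b_k\ge1/2$ when $k\le m-1$. So

$$\sum_kb_kw_k\ge\tfrac12W(v)-2^{m+2}(4a/m)^{m-1}.$$

The last term is $m^{-m+o(m)}$, which is at most $d^{-d}/4$ when $d$ is large.

For the second result, (3.2) gives $b_k\le1$ for $k<d$, and $b_k\le-1$ for $d\le k\le3m/2$. So

$$\sum_kb_kw_k\le-W(v)+2e^{2a}d^{-(1+2\epsilon)d}+2^{m+2}(4a/m)^{3m/2}.$$

The last term is at most $d^{-1.35d+o(d)}$. Hence the sum is negative for large $d$. □

Note that (3.2) also gives $r_d=-\frac{\ln2}{2}d+O(1)$, in agreement with Theorem 1.

The hard margin of the data under the exponential kernel is $\min_{v\in V}W(v)^{1/2}$. It yields a sufficient condition which involves neither $l$ nor $n$.

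**Theorem 2** *For each $\epsilon>0$ there is $\gamma_0>0$, depending only on $a$ and $\epsilon$, with the following property. If this margin is at least $\gamma$, where $0<\gamma\le\gamma_0$, then (1.2) has a solution for all*

$$r\le-(1+\epsilon)\ln2\cdot\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}.$$

**Proof.** Define $d$ by $d^{-d}=\gamma^2$. Then $d\sim2\ln(1/\gamma)/\ln\ln(1/\gamma)$ as $\gamma\to0$. Apply the first part of Lemma 2, with a smaller $\epsilon$, and then Lemma 1. □

Section 5 shows that the constant $\ln2$ cannot be improved.

Lemma 2 concerns very negative $r$. The remaining values are handled by the next lemma, whose proof is in Appendix A. For an infinite sequence of examples, $V_l$ and $r_l^\pm$ refer to the first $l$ of them.

**Lemma 3** *Suppose that some line contains infinitely many points, each of which is a limit both of positive and of negative examples. Then $r_l^+\to-\infty$.*

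## 4 The Behavior on Random Training Sets

In this section, the examples are independent and identically distributed. The vector $x$ has a bounded density supported in the unit ball, and both labels have positive probability. We first reduce the thresholds to two statements about polynomials.

**Lemma 4** *Let $D=D(l)\sim\kappa l^{1/n}$ with $\kappa>0$. Suppose that for every $\delta\in(0,1)$, with probability $1-O(l^{-\delta})$,*

$$\nu_D(v)\ge l^{-13\delta D}\quad\text{for all }v\in V_l. \tag{4.1}$$

1. *Almost surely, $\limsup(-r_l^-)/l^{1/n}\le\frac{\ln2}{2}\kappa$.*
2. *Let $\kappa'>\kappa/1.1$. Suppose also that, with probability $1-O(1/l)$, some $v\in V_l$ vanishes on all polynomials of degree less than $\kappa'l^{1/n}$, and that the hypothesis of Lemma 3 holds almost surely. Then almost surely $\liminf(-r_l^+)/l^{1/n}\ge\frac{\ln2}{2}\kappa'$.*

**Proof.** Fix a small $\epsilon>0$. By (3.1), (4.1) implies $W(v)\ge D^{-(1+26n\delta+o(1))D}$. Choose $\delta$ so that this exceeds $D^{-(1+\epsilon)D}$. By the Borel-Cantelli lemma, almost surely the assumed events hold at $l_j=\lceil(1+\epsilon)^j\rceil$ for all large $j$.

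At these sizes, the first part of Lemma 2, with $d=(1+\epsilon)D$, gives $\omega>0$ for all $m\ge(1+\epsilon)^2D$. Monotonicity in $l$ covers the other sizes, and $\epsilon\to0$ gives the first result.

For the second, put $d_j=\kappa'l_j^{1/n}$. If $\epsilon$ is small and $j$ is large, then $W\ge d_j^{-1.1d_j}$ on $V_{l_j}$. By the second part of Lemma 2, $\omega<0$ for $m\in[0.9d_j,d_j-2]$ and all $l\ge l_j$. Consecutive intervals overlap. Hence there is a finite random $m_0$ such that $\omega<0$ for $m_0\le m\le d_j-2$ and $l\ge l_j$. Lemma 3 covers $m\le m_0$ when $l$ is large. Now let $\epsilon\to0$. □

We use the following inequality of Brudnyi and Ganzburg (1973). If $G\subset R^n$ is a convex body, $E\subset G$ has positive measure, and $p\in P_d$, then

$$\sup_G|p|\le(4n|G|/|E|)^d\sup_E|p|.$$

Take $G=[-1,1]^n$. Expanding in products of Chebyshev polynomials gives $\|p\|\le2^nN_d3^d\sup_G|p|$, and $N_d\le(n+1)^d$. Taking $E$ to be a sublevel set of $|p|$, we obtain, for $d\ge1$ and $0<t\le1$,

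$$\Pr\big(|p(x)|<(ct)^d\big)\le t\qquad(p\in P_d,\ \|p\|=1). \tag{4.2}$$

Here $c>0$ depends only on $n$ and the bound on the density.

A direct union bound in (4.2) loses a factor $l^{-d}$, which would change the constants in our thresholds. The next proof avoids this by using polynomials of much lower degree for the few exceptional points. We say that a polynomial vanishes on a set of indices if it vanishes at the corresponding points.

**Lemma 5** *Fix $\delta\in(0,1)$, and let $d=d(l)$ have exact order $l^{1/n}$. Let $x_1,\dots,x_l$ be independent points of the unit ball with uniformly bounded densities. Let $S\subset\{1,\dots,l\}$ be fixed with $|S|<N_d$. With probability $1-O(l^{-\delta})$, uniformly in $S$, for every $j\le l$ there is $L_j\in P_{d+1}$ such that*

$$\|L_j\|=1,\qquad L_j\text{ vanishes on }S\setminus\{j\},\qquad|L_j(x_j)|\ge l^{-3\delta d}.$$

**Proof.** Put $\tau=(cl^{-2\delta})^d$, and let $d'$ be the least integer with $N_{d'}>l^{1-\delta}$. Then $d'=o(d)$.

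For $T\subset S$, call $i\in T$ *good for $T$* if some $p_i\in P_d$ of norm one vanishes on $T\setminus\{i\}$ and has $|p_i(x_i)|\ge\tau$. Let $B(T)$ be the set of the other indices of $T$. Clearly $B(T)\subset B(S)$.

As $|S|<N_d$, a polynomial of norm one vanishing on $S\setminus\{i\}$ can be chosen independently of $x_i$. So (4.2) gives $\Pr(i\in B(S))\le l^{-2\delta}$. By Markov's inequality, $|B(S)|\le l^{1-\delta}$ with probability at least $1-l^{-\delta}$.

For each $j$, let $T_j=S\setminus\{j\}$. Using only the points indexed by $T_j$, choose $q_j\in P_{d'}$ of norm one which vanishes on $B(T_j)$ whenever $|B(T_j)|\le l^{1-\delta}$. It is independent of $x_j$. By (4.2), with probability at least $1-1/l$,

$$|q_j(x_j)|\ge(cl^{-2})^{d'}=l^{-o(d)}\quad\text{for all }j. \tag{4.3}$$

Moreover, with probability $1-O(1/l)$, the first coordinates $x_i^{(1)}$ differ pairwise by at least $l^{-3}$.

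When all these events occur, take the polynomials $p_i$ belonging to $T_j$ and form

$$q_j(x)-\sum_{i\in T_j\setminus B(T_j)}q_j(x_i)\,\frac{p_i(x)}{p_i(x_i)}\cdot\frac{x^{(1)}-x_j^{(1)}}{x_i^{(1)}-x_j^{(1)}}.$$

This polynomial vanishes on $T_j$, equals $q_j(x_j)$ at $x_j$, and has norm at most $1+2l^4/\tau=l^{2\delta d+o(d)}$. Normalizing it gives $L_j$. □

### Case 1: The CPD Property

Define $\hat r_l^\pm$ like $r_l^\pm$, with "$K$ is CPD" in place of "(1.2) has a solution." This amounts to removing the sign conditions from $V_l$. Lemmas 3 and 4 remain valid with the labels ignored.

**Theorem 3** *Almost surely, $-\hat r_l^-\sim-\hat r_l^+\sim T_l$.*

**Proof.** Let $d$ be the least integer with $N_d>l$, so $d\sim(n!\,l)^{1/n}$. Apply Lemma 5 with $S=\{1,\dots,l\}$. If $\|v\|_1=1$, then $|v_j|\ge1/l$ for some $j$, and $|v(L_j)|\ge l^{-3\delta d-1}$. This is (4.1) with $D=d+1$.

Since $l>N_{d-2}$, some nonzero $v$ vanishes on $P_{d-2}$. The support of the distribution has positive measure, so it meets some line in infinitely many points. Almost surely the examples are dense in the support. Hence Lemma 4 applies with $\kappa=(n!)^{1/n}$ and $\kappa'$ arbitrarily close to $\kappa$. □

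### Case 2: Random Labels

**Theorem 4** *If the labels are fair coin tosses independent of the points, then almost surely $-r_l^-\sim-r_l^+\sim2^{-1/n}T_l$.*

Cover's theorem says that a separating polynomial appears when $N_d$ passes $l/2$, but it gives no margin. To obtain one, we index the labelings by the active sets of a projection problem. Such a correspondence is familiar from linear complementarity (Stickney and Watson 1978). Here it lets us treat the active points as an independent sample.

**Proof.** Fix a small $\beta>0$.

A space of dimension $N$ separates at most $2\sum_{i<N}\binom{l-1}{i}$ labelings (Cover 1965). For $N\le(\frac12-\beta+o(1))l$, this is an exponentially small fraction of $2^l$. By Gordan's theorem, the vector required in the second part of Lemma 4 exists with $\kappa'=(n!(\frac12-\beta))^{1/n}$. The hypothesis of Lemma 3 holds as in Theorem 3, since each class is dense in the support.

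Let $d$ be the least integer with $N_d>(\frac12+\beta)l$. Take $\tau$ and $d'$ from the proof of Lemma 5, and put $D=d+\lceil d/\ln d\rceil$. For each $\delta$, we have $D\ge d+d'+1$ when $l$ is large. We prove (4.1) in two steps. Lemma 4 and $\beta\to0$ then finish the proof.

*Step 1: Indexing the labelings.* Give $P_d$ the inner product in which the monomials are orthonormal, and let $k_x$ represent evaluation at $x$. For $|S|<N_d$, let

$$p_S=1+\sum_{i\in S}\lambda_ik_{x_i}$$

be the orthogonal projection of the constant $1$ onto the polynomials vanishing on $S$.

The zero set of a nonzero polynomial has measure zero. Adding one point at a time, we see that $1$ and the $k_{x_i}$, $i\in S$, are almost surely linearly independent. So almost surely $p_S\ne0$, and $p_S(x_j)\ne0$ for all $j\notin S$. Define a labeling by

$$y_i^S=\operatorname{sgn}\lambda_i\quad(i\in S),\qquad y_j^S=\operatorname{sgn}p_S(x_j)\quad(j\notin S),$$

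with $\operatorname{sgn}0=1$. The KKT conditions show that $p_S$ is the unique point nearest to $1$ in the cone $\{p\in P_d\mid y_i^Sp(x_i)\ge0\text{ for all }i\}$. Hence $y^S$ determines $p_S$, and the zeros of $p_S$ determine $S$. The labelings $y^S$ are therefore distinct.

Let $A_S$ be the event that (4.1) holds for the labeling $y^S$. It depends only on the points. The actual labeling is uniform and independent of them, so

$$\Pr\big((4.1)\text{ holds}\big)\ge2^{-l}\sum_{|S|<N_d}\Pr(A_S).$$

All but an exponentially small fraction of the sets $S$ have $|S|<N_d$. It remains to show that $\Pr(A_S)=1-O(l^{-\delta})$, uniformly in $S$.

*Step 2: The estimate for a fixed $S$.* Let $p=p_S/\|p_S\|$. Split the indices outside $S$ into

$$B=\{j\notin S\mid|p(x_j)|<\tau\},\qquad G=\{j\notin S\mid|p(x_j)|\ge\tau\}.$$

By (4.2) and Markov's inequality, $|B|\le l^{1-\delta}$ with probability at least $1-l^{-\delta}$. For $j\notin S$, the set $B\setminus\{j\}$ and its points do not depend on $x_j$. As in (4.3), with probability $1-O(l^{-\delta})$, every $j\notin S$ has a polynomial $u_j\in P_{d'}$ of norm one which vanishes on $B\setminus\{j\}$ and satisfies $|u_j(x_j)|\ge l^{-o(d)}$. We also take the polynomials $L_j$ of Lemma 5.

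Let $v\in V_l$ for the labeling $y^S$. Write $\nu=\nu_D(v)$ and $\Lambda=l^{4\delta d}$, and let $l$ be large. All terms of $v(p)$ are nonnegative, so

$$\|v_G\|_1\le\nu/\tau\le\Lambda\nu.$$

For $j\in B$, the polynomial $L_ju_j$ vanishes on the rest of $S\cup B$. Applying $v$ to it and summing over $j$ gives

$$\|v_B\|_1\le\Lambda(\nu+\|v_G\|_1).$$

Similarly, applying $v$ to $L_j$ for $j\in S$ gives

$$\|v_S\|_1\le\Lambda(\nu+\|v_G\|_1+\|v_B\|_1).$$

Together these imply $1=\|v\|_1\le(1+\Lambda)^3\nu$, and (4.1) follows. □

### Case 3: General Labels

Let $\eta(x)=\Pr(y=1\mid x)$, and let $\mathcal E=E\min(\eta(x),1-\eta(x))$ be the Bayes error. No regularity of $\eta$ is assumed.

**Theorem 5** *Almost surely, $\limsup(-r_l^-)/T_l\le2\mathcal E^{1/n}$. If $\mathcal E>0$, then also $\liminf(-r_l^+)/T_l\ge\mathcal E^{1/n}$.*

**Proof.** For the lower bound, generate the labels as follows. With probability $2\min(\eta(x),1-\eta(x))$, mark the point and toss a fair coin. Otherwise give it the more likely label. The marked examples satisfy the hypotheses of Theorem 4, and their number is asymptotic to $2\mathcal El$. The other examples can only decrease $r^+$, so the bound follows.

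For the upper bound, fix $0<\beta<1/2$. By approximating the Bayes classifier in $L^2$, we find a polynomial $h$ with $\|h\|=1$ and $\Pr(yh(x)\le0)<\mathcal E+\beta$. Let $S=\{i\mid y_ih(x_i)\le0\}$, and let $d$ be the least integer with $N_d>(\mathcal E+\beta)l$.

With probability $1-O(1/l)$, we have $|S|<N_d$ and, by (4.2), $\min_i|h(x_i)|\ge l^{-O(1)}$. Conditional on $S$, the points are independent with uniformly bounded densities. So Lemma 5 applies.

Put $D=2d+2+\deg h$, take $v\in V_l$, and write $\nu=\nu_D(v)$. For $j\notin S$,

$$\nu\ge v(hL_j^2)=\sum_{i\notin S}|v_ih(x_i)|L_j(x_i)^2\ge|v_jh(x_j)|\,l^{-6\delta d}.$$

Therefore

$$\min_i|h(x_i)|\le\sum_i|v_ih(x_i)|=2\sum_{j\notin S}|v_jh(x_j)|-v(h)\le3l^{1+6\delta d}\nu .$$

This gives (4.1) with $\kappa=2(n!(\mathcal E+\beta))^{1/n}$. Apply the first part of Lemma 4 and let $\beta\to0$. □

Neither of the factors $1$ and $2$ can be replaced by a better absolute constant. Theorem 4 attains the first. For the second, take $n=1$ and labels independent of $x$, with $\Pr(y=-1)=\mathcal E\le1/20$. The degree of a separating polynomial is at least the number of sign changes in the sorted labels. This number has mean $2\mathcal E(1-\mathcal E)(l-1)$ and variance $O(l)$. The second part of Lemma 4 then gives $\liminf(-r_l^+)/T_l\ge2\mathcal E(1-\mathcal E)$.

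## 5 The Importance of the Inequality Constraints $\alpha_i\ge0$

By Theorems 3 and 5, the CPD threshold has the wrong order whenever $\mathcal E=0$. We now measure the difference in two basic situations.

**Corollary 1** *Fix two disjoint compact subsets of the unit ball. There is $r_0$ such that, for every $r\le r_0$, some $C_0$ has the following property. For every training set whose classes lie in these two sets, (1.2) has a solution, and every KKT point of (1.1) with $C\ge C_0$ has zero training error.*

**Proof.** By the Weierstrass theorem, some polynomial is at least $1$ on one set and at most $-1$ on the other. By (3.1), $W$ has a positive lower bound on $V$ which does not depend on the training set. Apply Lemmas 2 and 1. □

Thus one pair $(r,C)$ works for all sample sizes, although for samples as in Section 4 the matrix eventually ceases to be CPD. If the classes touch, no fixed $r$ need work, even for linearly separable data.

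**Theorem 6** *In the setting of Section 4, let $n\ge2$ and $y=\operatorname{sgn}h(x)$ for a nonconstant affine function $h$. Suppose that the density is bounded away from zero near some point of the hyperplane $h=0$. Then almost surely*

$$-r_l^-\sim-r_l^+\sim\ln2\cdot\frac{\ln l}{\ln\ln l}.$$

**Proof.** Fix $0<\epsilon\le0.1$. The series $\sum_i\Pr(|h(x_i)|<i^{-1-\epsilon})$ converges. So almost surely $v(h)\ge l^{-1-\epsilon}$ for all $v\in V_l$ and all large $l$. By (3.1), the margin in Theorem 2 is at least a constant times $l^{-1-\epsilon}$. Letting $\epsilon\to0$ gives the upper bound on $-r_l^-$.

For the lower bound, choose an $(n-1)$-dimensional cube $Z$ in the hyperplane, near which the density is bounded away from zero. Let $d$ be a large integer. By Markov's inequality for derivatives of polynomials, $Z$ can be divided into $O(d^{2n-2})$ equal cells, on each of which every $p\in P_d$ varies by at most $\frac12\sup_Z|p|$. Put

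$$\zeta=d^{-(1+3\epsilon)d/2},\qquad l_d=\lceil d^{(1+4\epsilon)d/2}\rceil.$$

The product $l_d\zeta$ grows faster than any power of $d$. By the Borel-Cantelli lemma, almost surely the following holds for all large $d$. For every cell and each side of the hyperplane, one of the first $l_d$ examples lies on that side, within distance $\zeta$ of the hyperplane, and projects into the cell.

Select these examples and denote their projections by $x_i'$. Then

$$\max_iy_ip(x_i')\ge\tfrac12\sup_Z|p|\qquad(p\in P_d). \tag{5.1}$$

Let $z_0,\dots,z_d$ divide an edge of $Z$ into equal parts, and define

$$\lambda(p)=2^{-d-1}\sum_{k=0}^d(-1)^{d-k}\binom dkp(z_k).$$

We have $\lambda(p)\le\frac12\sup_Z|p|$. By (5.1) and the separation theorem, $\lambda$ agrees on $P_d$ with a convex combination of the functionals $p\mapsto y_ip(x_i')$. Since $\lambda(1)=0$, there is $v\in V_{l_d}$ with $\sum_iv_ip(x_i')=\lambda(p)$ on $P_d$.

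The functional $\lambda$ vanishes on $P_{d-1}$. If the edge has length $s$ and unit direction $u$, then

$$\lambda\big((u^Tx)^d\big)=2^{-d-1}d!\,(s/d)^d=d^{-o(d)}.$$

Replacing $x_i'$ by $x_i$ changes $\sum_iv_i(x_i')^{\otimes k}$ by at most $k\zeta$ in norm. Hence, for large $d$,

$$\mu_k(v)\le d^2\zeta^2\le d^{-(1+2\epsilon)d}\quad(k<d),\qquad W(v)\ge w_d\ge d^{-(1+\epsilon)d}.$$

By Lemma 2, $\omega<0$ for $0.9d\le m\le d-2$ and all $l\ge l_d$. These intervals overlap, and Lemma 3, applied to an edge of $Z$, covers the smaller values of $m$. The largest $d$ with $l_d\le l$ is asymptotic to $2\ln l/((1+4\epsilon)\ln\ln l)$. Letting $\epsilon\to0$ completes the proof. □

The margin in this proof is at least $l^{-1-o(1)}$, so the constant in Theorem 2 is optimal.

## 6 Discussions

Our results show when the CPD property accounts for the success of the sigmoid kernel. With noisy labels it nearly does, since the inequality constraints reduce the required $|r|$ to no less than a fraction $\mathcal E^{1/n}$ of the CPD value. Without noise, these constraints change the order of the threshold. In the range between the two thresholds, (1.1) is non-convex, yet for large $C$ every KKT point separates the training data.

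The results of Section 4 and Theorem 6 are limits with $n$ and $a$ fixed, and the error terms decay slowly. They should not be read as numerical rules for small samples in high dimension.

Two questions remain. For general noise, Theorem 5 determines the threshold only within a factor of two. Also, we do not know whether, for fixed $a$ and $r$, solvability of (1.2) bounds the separating degree of *every* training set by a constant. Theorem 1 gives such a bound only in the limit $a\to0$.

## References

Barthelmé, S. and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications 42*, 17–57.

Belton, A., D. Guillot, A. Khare, and M. Putinar (2016). Matrix positivity preservers in fixed dimension. I. *Advances in Mathematics 298*, 325–368.

Bouthat, L. and D. Guillot (2026). A finite-order characterization of entrywise positivity preservers. arXiv:2608.15904.

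Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya 7*, 345–356.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers 14*, 326–334.

Haasdonk, B. (2005). Feature space interpretation of SVMs with indefinite kernels. *IEEE Transactions on Pattern Analysis and Machine Intelligence 27*, 482–492.

Horn, R. A. (1969). The theory of infinitely divisible matrices and kernels. *Transactions of the American Mathematical Society 136*, 269–286.

Khare, A. and T. Tao (2021). On the sign patterns of entrywise positivity preservers in fixed dimension. *American Journal of Mathematics 143*, 1863–1929.

Lin, H.-T. and C.-J. Lin (2003). A study on sigmoid kernels for SVM and the training of non-PSD kernels by SMO-type methods. Technical report, National Taiwan University.

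Smola, A. J., Z. L. Óvári, and R. C. Williamson (2001). Regularization with dot-product kernels. In *Advances in Neural Information Processing Systems 13*.

Stickney, A. and L. Watson (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research 3*, 322–333.

## A Proof of Lemma 3

Write the line as $x_0+tu$, with $\|u\|=1$ and $u^Tx_0=0$. The given points correspond to an infinite set $J\subset[-1,1]$. Put

$$\theta=\sigma(2r+2a\|x_0\|^2),\qquad f_\theta(z)=\frac{e^z-1}{1-\theta+\theta e^z}.$$

Direct calculation gives

$$K(x,x')+1=2\theta+2\theta(1-\theta)\,f_\theta\big(2a(x^Tx'-\|x_0\|^2)\big).$$

On vectors with sum zero, the quadratic form of $K$ therefore has the same sign as that of the last factor. Fix $r_0$. The values $r\ge r_0$ correspond to $\theta\in[\theta_0,1)$ for some $\theta_0>0$. We add the endpoint $\theta=1$ to obtain a compact interval.

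Fix $\theta\in[\theta_0,1]$. The function $f_\theta$ is analytic near the real axis and bounded on $[0,\infty)$, with $f_\theta(0)=0$ and $f_\theta'(0)=1$. If all its Taylor coefficients at $0$ were nonnegative, Pringsheim's theorem would make it entire. Then $f_\theta(z)\ge z$ for $z\ge0$, a contradiction. So $f_\theta^{(k)}(0)<0$ for some $k\ge1$.

Let $\Omega$ be a thin open ellipse around $[-1,1]$, symmetric about the real axis, such that $g(t,t')=f_\theta(2att')$ is bounded and holomorphic on $\Omega\times\Omega$. Let $H$ be the real Hilbert space of square integrable holomorphic functions on $\Omega$ which are real on the real axis. Then $g\in H\otimes H$, so $g$ defines a continuous quadratic form on the dual of $H$. At the functional $\varphi\mapsto\varphi^{(k)}(0)$, its value is $k!\,(2a)^kf_\theta^{(k)}(0)<0$.

A function in $H$ which is constant on $J$ is constant. Hence the differences of evaluations at points of $J$ span a dense subspace of the functionals which vanish on constants. It follows that some vector with sum zero, supported on finitely many points of $J$, makes the form negative.

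This vector also works for nearby $\theta$. By compactness, finitely many such vectors cover $[\theta_0,1]$, with negative values bounded away from zero. For each of them, replace every point of its support by a sufficiently close example whose label is the sign of the coefficient. After normalization, all these vectors belong to $V_l$ for some $l$. By uniform continuity, for each $r\ge r_0$ one of them has $v^TKv<0$. Thus $r_l^+\le r_0$. Since $r_0$ is arbitrary and $r_l^+$ is nonincreasing, $r_l^+\to-\infty$. □
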